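# Overidentification Without Homogeneity in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rejected overidentification test in a shift-share design can reflect invalid shares or heterogeneous effects. This paper shows that the data can tell which. We let every unit have its own first stage coefficients, its own response to the treatment, and its own linear or polynomial direct effects of the shares. We call the shares valid for a unit if its outcome depends on them only through the treatment. If either the first stage satisfies an overlap condition or responses are linear, then: (i) No model in which the shares are valid for almost every unit is observationally equivalent to one in which they are not; (ii) A positively weighted fraction of valid units is identified, as is the weighted distribution of their potential outcomes; and (iii) Causal effects remain identified when common omitted shocks invalidate every share, provided first stages vary in direction. Monotonicity is not required, and the shares may be bounded and arbitrarily correlated. Under a stronger overlap condition and linear direct effects, validity is equivalent to a single moment equality, whatever the number of sectors. We use this equality to construct a rate optimal test.

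## 1 Introduction

A shift-share design measures the exposure of each unit to a set of aggregate shocks by a vector of shares. Such designs go back to Bartik (1991) and underlie much of the evidence on immigration (Card, 2001) and import competition (Autor et al., 2013). One justification for them, formalized by Goldsmith-Pinkham et al. (2020), is that the shares are valid instruments. The main threat to it, stressed by Adão et al. (2019) and Borusyak et al. (2022), is that unobserved shocks reach the outcome through the same shares.

Hahn, Kuersteiner, Santos and Willigrod (2024), henceforth HKSW, leave users of this justification with a dilemma. With homogeneous effects the model is overidentified, and their test finds evidence against it in the data of Autor et al. (2013). With heterogeneous effects the tested restrictions need not hold, and two stage least squares (TSLS) can weight effects negatively whenever shares are correlated. A rejection therefore does not reveal whether the shares are at fault, an ambiguity familiar since Imbens and Angrist (1994). Blaming heterogeneity, in turn, puts the causal interpretation of the Bartik estimand in doubt.

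In this paper, we resolve the dilemma in a model that contains the heterogeneous effects model of HKSW and adds unit specific direct effects of the shares. Our main result is that *validity is identified*: the distribution of the data determines whether the outcome of almost every unit depends on the shares only through the treatment. The result holds for nonparametric responses under an overlap condition, and for linear responses without it. The only direct effects that escape detection are exact functions of a unit's own first stage index. These also escape the classical test (Newey, 1985). Within our model, then, heterogeneous effects create no new blind spot.

Existing results either give only necessary conditions for validity or restrict heterogeneity. The inequalities of Balke and Pearl (1997) and Kitagawa (2015) can refute validity but cannot confirm it; see Słoczyński et al. (2026) for a recent survey. With a continuous treatment and an unrestricted first stage, validity cannot even be refuted (Gunsilius, 2021). D'Haultfœuille et al. (2024) test exclusion when the first stage has a scalar unobservable. Guo et al. (2026) give a necessary and sufficient condition when all units share one response function. Closest to our model are Masten (2018) and Hoderlein, Holzmann and Meister (2017), who identify the distribution of a random slope *assuming* that the instruments are valid. Masten also shows that the joint distribution of random reduced form coefficients is not identified. Validity is a property of that joint distribution, and we show that it is identified nonetheless.

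The same argument yields an identification strategy that requires neither excluded shares nor exogenous shocks, and that works in a single cross section. Omitted shocks can be separated from heterogeneous treatment effects as long as units do not all have proportional first stages. Earlier work on invalid instruments restricts effect heterogeneity. It relies on orthogonality across many instruments (Kolesár et al., 2015), on a subset of valid shares (Apfel, 2024), on low rank shares (Gao and Xu, 2026), or, closest in spirit, on first stage heteroskedasticity (Lewbel, 2012; Tchetgen Tchetgen et al., 2021).

Finally, we turn identification into moment restrictions. An explicit signed weight averages *every* unit specific function of the treatment to zero, and converts the squared outcome into a mean square of direct effects. A companion weight gives an instrumental variables estimand with positive weights. With many sectors, aggregating the shares into three groups preserves the equivalence between validity and one moment equality.

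Our arguments combine several older ideas. Zero first stage tests look for effects of an instrument where it does not move the treatment (van Kippersluis and Rietveld, 2018). With two or more shares every unit has such a direction, although we cannot observe it. Integrating over the instrument at a fixed treatment level appears, for a scalar monotone instrument, in Kasy (2014); see also the correction in Hoderlein, Holzmann, Kasy and Meister (2017). Gautier and Hoderlein (2015) study a random coefficient first stage for a binary treatment. Our weights descend from Archimedes' theorem on the zones of a sphere and from the null functions of interior tomography (Natterer, 1986). To handle general bounded supports we adapt the method of Boman and Quinto (1987).

Section 2 contains the identification results and Section 3 the moment restrictions. Section 4 develops the test, and Section 5 draws out the implications for practice. All proofs are in the Appendix.

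## 2 Invalidity or Heterogeneity?

We condition throughout on the aggregate shocks and on any controls, and suppress both. If the shares sum to one we substitute out one of them. This leaves shares $S_i\in\mathbb R^d$, and we assume $d\ge2$. The treatment and outcome satisfy

$$X_i=\eta_i+\pi_i'S_i,\qquad Y_i=g_i(X_i)+v_i(S_i).\tag{1}$$

The response $g_i$ is a jointly measurable random function. The direct effect $v_i$ is a random polynomial with $v_i(0)=0$, whose degree is bounded by a constant that need not be known. We write $\|v_i\|$ for the norm of its coefficients. We call $U_i=(\eta_i,\pi_i,g_i,v_i)$ the type of the unit, and the distribution of $U_i$ a structure. The components of $U_i$ may be arbitrarily dependent.

The heterogeneous effects model of HKSW (their Assumption 3.1) has $g_i(x)=\beta_ix+\varepsilon_i$, $v_i=0$, and $\pi_i=\Lambda_i\mathcal Z$, for shocks $\mathcal Z$ and a diagonal matrix $\Lambda_i$. Omitted shocks that operate through the shares correspond to $v_i(s)=\gamma_i's$.

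We now drop the subscript $i$ and write $X(s)=\eta+\pi's$ and $Y(s)=g(X(s))+v(s)$. The shares are *valid* for a unit if $Y(s)$ depends on $s$ only through $X(s)$. We denote this event by $\mathcal V$, and on it we write $Y(s)=y(X(s))$.

If $v=0$, then the shares are valid and $y=g$. The only other way for $\mathcal V$ to occur is for $v(s)$ to be a function of the unit's own index $\pi's$. Such a direct effect could not be told from a treatment effect even if $(Y(s),X(s))$ were observed for every $s$, and it is absorbed into $y$.

Fix a bounded open interval $I$ of treatment levels and a nonempty bounded open convex set $\mathcal S\subset\mathbb R^d$.

**Assumption 2.1.** *(i) Equation (1) holds and $U$ is independent of $S$; (ii) $S$ has a density $f$ that is positive on $\mathcal S$; (iii) $\pi\ne0$ almost surely and $E[\|\pi\|^{-1}(1+\|v\|^2+\int_Ig(x)^2dx)]<\infty$.*

Assumption 2.1(i) lets the outcome error depend on the shares, but only through $v$. We add *either one* of the following.

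**Assumption 2.2 (Overlap).** *(i) For some compact $\mathcal S_0\subset\mathcal S$, we have $I\subseteq\{X(s):s\in\mathcal S_0\}$ almost surely; (ii) $E[\int_I\exp\{\epsilon(|g(x)|+\|v\|)\}dx]<\infty$ for some $\epsilon>0$.*

**Assumption 2.3 (Linear responses).** *(i) $g(x)=\beta x+\varepsilon$; (ii) The coefficients of the polynomials $X(\cdot)$ and $Y(\cdot)$ have a moment generating function that is finite near zero.*

Assumption 2.2(i) asks that every unit could be brought to every treatment level in $I$ by some shares. It parallels the common support condition of Imbens and Newey (2009). The required shares may differ across units, the interval may be short, and $g$ need not even be continuous. Assumption 2.3 covers the model of HKSW under a tail condition, however small $\mathcal S$ is.

We call a quantity identified if it takes the same value in any two structures that satisfy the maintained assumptions and generate the same distribution of $(Y,X,S)$.

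### 2.1 Identification of Validity

A unit observed at $X=x$ has shares on its own level set

$$H(x)\equiv\{s:\eta+\pi's=x\}.$$

Validity means that its outcome is constant on this hyperplane. We do not observe the hyperplane, so the data at $X=x$ superimpose the hyperplanes of all types.

Suppose for a moment that the shares could be spread over an ever larger region. Each type would then appear at $X=x$ with frequency proportional to $1/\|\pi\|$. The outcomes of valid units would stay at $y(x)$, while those of invalid units would diverge, and the two groups would separate. Actual shares are bounded, and the main step of the proof is to show that the data nevertheless determine the result of this experiment.

To state the result, define a weighted population $Q$ by

$$E_Q[\,\cdot\,]\equiv E[\|\pi\|^{-1}\,\cdot\,]\big/E[\|\pi\|^{-1}].\tag{2}$$

**Theorem 2.1.** *Maintain Assumption 2.1 and either Assumption 2.2 or Assumption 2.3. Then $Q(\mathcal V)$ is identified, and so is the measure $Q(\mathcal V\cap\{y(x)\in\cdot\,\})$ for almost every $x\in I$. In particular, no structure with $P(\mathcal V)=1$ is observationally equivalent to a structure with $P(\mathcal V)<1$.*

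Theorem 2.1 goes beyond refutability, since every failure of validity within the model is visible in the distribution of the data. It also shows that validity for *some* units is enough for causal inference. If $P(\mathcal V)>0$, then the dose-response curve $E_Q[y(x)\mid\mathcal V]$ is identified. We need not know which units are valid, and they need not be a majority. The weights in (2) are strictly positive and do not vary with $x$, so differences along the curve are positively weighted averages of unit level effects.

Our next result shows that the conditions of the theorem cannot simply be dropped.

**Proposition 2.1.** *Let $S$ be bounded. There are observationally equivalent structures with $P(\mathcal V)=1$ and $P(\mathcal V)<1$ in each of the following cases:*

*(i) Overlap holds and responses are linear, but $v$ may be any bounded smooth function.*

*(ii) Assumptions 2.1 and 2.2(ii) hold and $v$ is linear, but neither overlap nor linear responses is imposed.*

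**Remark 2.1.** Overlap concerns the first stage alone. If $(\eta,\pi)$ has a moment generating function near zero, its distribution is identified (Beran and Millar, 1994; Masten, 2018), and hence so is whether Assumption 2.2(i) holds. ∎

### 2.2 Identification Through First Stage Heterogeneity

Omitted aggregate shocks will typically invalidate the shares for all units at once. A unit reveals the part of such a direct effect that is orthogonal to its first stage. Units with different first stages reveal different parts, and together they reveal all of it.

**Theorem 2.2.** *Maintain the assumptions of Theorem 2.1, and also that $v(s)=\gamma's$ with $E[\gamma\mid\eta,\pi]=\bar\gamma$ for an unknown constant $\bar\gamma$. Suppose that no line through the origin contains $\pi$ with probability one. Then:*

*(i) $\bar\gamma$ is identified, and so is $E_Q[g(x)]$ for almost every $x\in I$.*

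*(ii) Under Assumption 2.3, the unweighted average effect $E[\beta]$ is also identified.*

*Under Assumption 2.2, the condition on $\pi$ is also necessary for $\bar\gamma$ to be identified.*

The mean independence condition holds automatically when the error contains a common shift-share term $\bar\gamma'S$. No coordinate of $\bar\gamma$ needs to vanish, and $\bar\gamma$ may be related in any way to the observed shocks. Responses may depend arbitrarily on the first stage. Variation in the direction of $\pi$ is the source of the negative weights in HKSW, and here it is the source of identification.

## 3 Overidentifying Restrictions

Theorem 2.1 relies on an extrapolation and does not by itself suggest a test. We next show that, when overlap holds inside an ellipsoid, extrapolation can be replaced by explicit moment restrictions.

Choose a closed ellipsoid in $\mathcal S$ and change coordinates so that it is the unit ball. Norms and the weights (2) now refer to these coordinates. For $0<b<1/d$, define

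$$\begin{aligned}q(s)&\equiv N_b\sum_{l=0}^d(-1)^l\binom dl\,(1-lb-\|s\|^2)_+^{(d-1)/2},\\ w(s)&\equiv\frac{N_b}{d+1}\sum_{l=0}^d(-1)^l\binom dl\,(1-lb-\|s\|^2)_+^{(d+1)/2},\end{aligned}\tag{3}$$

where $N_b\equiv2\big/\{b^d(d-1)!\int_{\mathbb R^{d-1}}(1-\|e\|^2)_+^{(d-1)/2}de\}$. Both functions are bounded and vanish outside the unit ball.

Over *every* hyperplane within distance $\sqrt{1-db}$ of the origin, $q$ integrates to zero and $w$ integrates to one. We can therefore apply them without knowing the hyperplane of any unit. Let $k$ be the uniform density on $I$, and set

$$A\equiv\frac{k(X)w(S)}{f(S)},\qquad B\equiv\frac{k(X)q(S)}{f(S)},\qquad M\equiv I_d-\frac{\pi\pi'}{\|\pi\|^2}.\tag{4}$$

**Assumption 3.1.** *$I\subseteq\{X(s):\|s\|^2\le1-db\}$ almost surely.*

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $h$ range over measurable functions with $\sup|h(y,x)|/(1+y^2)<\infty$.*

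*(i) If $P(\mathcal V)=1$, then $E[Bh(Y,X)]\ge0$ for every $h\ge0$.*

*(ii) If $P(\mathcal V)=1$ and Assumption 3.1 holds, then for every $h$,*

$$E[Bh(Y,X)]=0,\qquad\frac{E[Ah(Y,X)]}{E[A]}=\int k(x)\,E_Q[h(y(x),x)]\,dx.$$

*(iii) If Assumption 3.1 holds and $v(s)=\gamma's$, then for every $c\in\mathbb R^d$,*

$$E[B(Y-c'S)^2]=E\left[\frac{\|M(\gamma-c)\|^2}{\|\pi\|}\right].\tag{5}$$

*In particular, $P(\mathcal V)=1$ if and only if $E[BY^2]=0$.*

*(iv) Suppose $v$ has degree at most $D$, and take any $D$ distinct values of $b$ that satisfy Assumption 3.1. Then $P(\mathcal V)=1$ if and only if $E[BY^2]=0$ for each of them.*

Part (i) is an instrumental inequality for a continuous treatment, and it requires no overlap. Part (ii) shows that under overlap the model is overidentified, even though each unit has an arbitrary response function. Parts (iii) and (iv) supply the converse. The right side of (5) is a mean of squares, so direct effects cannot cancel across units.

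The weight $A$ also removes the negative weights found by HKSW. Let $\bar x$ be the midpoint of $I$.

**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold with $g(x)=\beta x+\varepsilon$, and set $\tilde Z\equiv A(X-\bar x)$. If $v=0$, then*

$$E[\tilde ZY]\big/E[\tilde ZX]=E_Q[\beta].$$

*If instead $v$ and $\pi$ are as in Theorem 2.2, then $\bar\gamma=E[BSS']^{-1}E[BSY]$, and the display holds with $Y-\bar\gamma'S$ in place of $Y$.*

The corollary restricts neither the correlation of the shares nor the signs of $\pi$. Unlike a Bartik instrument, $\tilde Z$ depends on the treatment as well as on the shares.

**Remark 3.1.** The moment $E[BY^2]$ also detects direct effects that average to zero and change only the dispersion of $Y$. A researcher concerned only with means can instead use the linear term of (5), namely $E[BSY]=E[M\gamma/\|\pi\|]$. Setting it to zero gives a heterogeneity robust counterpart of the restriction $E[S\varepsilon]=0$ tested by HKSW. ∎

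## 4 Overidentification Tests

### 4.1 Many Sectors

The weight $1/f(S)$ is unusable with hundreds of sectors. Fortunately, two dimensions suffice.

In this section, $S$ is the full vector of $p\ge3$ shares, which sum to one after adding a residual sector if needed. We take $v(s)=\gamma's$ with $\pi,\gamma\in\mathbb R^p$. The event $\mathcal V$ is then that $\gamma$ is a linear combination of $\pi$ and the vector of ones.

Partition the sectors into three nonempty groups, such as those with high, medium and low shocks. Let $\bar S_l$ be the total share of group $l$. Let $C=(C_1,C_2,C_3)$ collect the within group compositions, with entries $S_j/\bar S_l$. Let $V\in\mathbb R^2$ be an invertible affine transformation of $(\bar S_1,\bar S_2)$. Then

$$X=\eta^C+V'\pi^C,\qquad Y=g(X)+\gamma_0^C+V'\gamma^C,\tag{6}$$

where the new coefficients are functions of $(U,C)$. Conditionally on $C$, this is model (1) with $d=2$. We accordingly take $q$ from (3) with $d=2$ and redefine $B\equiv k(X)q(V)/f(V\mid C)$.

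**Assumption 4.1.** *(i) $U$ is independent of $S$, and $S$ has a density on the simplex; (ii) The conditional density $f(\cdot\mid C)$ of $V$ is positive on the unit disc $\mathbb D$; (iii) $E[\|\gamma\|^2+\int_Ig(x)^2dx]<\infty$; (iv) Almost surely, $\pi$ is not constant on the union of any two groups.*

**Assumption 4.2.** *$I\subseteq\{\eta^C+z'\pi^C:\|z\|^2\le1-2b\}$ almost surely.*

**Proposition 4.1.** *Let Assumption 4.1 hold.*

*(i) If $P(\mathcal V)=1$, then $E[Bh(Y,X)]\ge0$ for every bounded measurable $h\ge0$.*

*(ii) If Assumption 4.2 holds, then $E[B]=0$ and*

$$J\equiv E[BY^2]=E\left[\det(\pi^C,\gamma^C)^2\big/\|\pi^C\|^3\right].\tag{7}$$

*Moreover, $J=0$ if and only if $P(\mathcal V)=1$.*

A single partition thus tests all $p$ shares. Direct effects cannot hide by cancelling within a group, because the composition of the group varies across units.

### 4.2 The Test

Let $\tilde C$ be any function of $C$ such that $f(\cdot\mid C)=f(\cdot\mid\tilde C)$. For a constant $K\ge0$, define

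$$R\equiv k(X)q(V)(Y^2-K),\qquad m(z,\tilde C)\equiv E[R\mid V=z,\tilde C],\qquad\mu\equiv E[B(Y^2-K)].$$

We estimate $\mu$ by cross-fitting, as in Chernozhukov et al. (2018). The score is

$$\psi_i\equiv\int_{\mathbb D}m(z,\tilde C_i)\,dz+1\{V_i\in\mathbb D\}\frac{R_i-m(V_i,\tilde C_i)}{f(V_i\mid\tilde C_i)}.\tag{8}$$

Split the sample into halves. Obtain $\hat\psi_i$ by replacing $(m,f)$ in (8) with estimates $(\hat m,\hat f)$ from the half that excludes $i$. Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of the $\hat\psi_i$. The test rejects when $T_n\equiv\sqrt n\,\hat\mu/\hat\sigma$ exceeds the standard normal quantile $z_{1-\alpha}$.

In the next assumption, the number of sectors and the distribution of the data may change with $n$. We write $\|h\|_2^2\equiv E[\int_{\mathbb D}h(z,\tilde C)^2dz]$, with estimated functions held fixed.

**Assumption 4.3.** *The data are i.i.d., and for constants $0<c_1<c_2$ not depending on $n$: (i) $f$ and $\hat f$ lie in $[c_1,c_2]$ on $\mathbb D$; (ii) $E[|R|^3]\le c_2$ and $\sigma^2\equiv\mathrm{Var}\{\psi_i\}\ge c_1$; (iii) $\|\hat m-m\|_2$ and $\|\hat f-f\|_2$ are $o_P(1)$, and their product is $o_P(n^{-1/2})$.*

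**Theorem 4.1.** *Under Assumptions 4.1 and 4.3,*

$$P(T_n>z_{1-\alpha})=\Phi(\sqrt n\,\mu/\sigma-z_{1-\alpha})+o(1).\tag{9}$$

*(i) If $P(\mathcal V)=1$, and either $Y^2\le K$ or Assumption 4.2 holds, then the rejection probability is at most $\alpha+o(1)$.*

*(ii) If Assumption 4.2 holds and $\sqrt nJ\to\infty$, then the rejection probability tends to one.*

*(iii) The rate in (ii) cannot be improved. Let Assumption 4.2 hold, let $\|V\|$ and $\|\pi^C\|$ be uniformly bounded, and let $0<J_n=o(n^{-1/2})$. Then there are two outcome equations, one valid and one with $J=J_n$, under which the rejection probabilities of any test differ by $o(1)$.*

For bounded outcomes, overlap is therefore needed for power but not for size. The number of sectors enters only through Assumption 4.3.

**Remark 4.1.** If group totals are independent of group compositions, then $\tilde C$ can be taken constant and both nuisance functions are bivariate, however large $p$ is relative to $n$. This is the case for Dirichlet shares. There $f$ has three parameters, so a root-$n$ estimate of them and any consistent $\hat m$ satisfy Assumption 4.3(iii). In general, $f(\cdot\mid C)$ plays the role of a propensity score and must be modeled. ∎

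## 5 Summary and Recommendations

We have shown that shift-share designs remain overidentified under heterogeneous effects, and that the restrictions determine whether the shares are valid. The conclusion rests on two maintained features. The first stage is linear in the shares, with coefficients independent of them, and the outcome error depends on the shares through a polynomial of bounded degree.

Our results suggest the following for applied work:

- A rejection of the homogeneous model should not be attributed to heterogeneity without further evidence. The test of Section 4 checks that explanation directly.
- Under overlap, correlated shares need not force a return to homogeneous effects. The instrument in Corollary 3.1 yields a positively weighted average effect.
- When omitted shocks are a concern, first stage heterogeneity offers a route to identification that needs neither random shocks nor a long panel.
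- Overlap should be examined first, for instance through the implication $E[B]=0$. It requires the shares to move the treatment substantially, and precision suffers if few observations lie in parts of the chosen ellipsoid. Without overlap, linear responses still give identification, but we claim no rate of convergence.

## Appendix

Throughout, $\theta\equiv\pi/\|\pi\|$ and $t\equiv(x-\eta)/\|\pi\|$, so that $H(x)=\{s:\theta's=t\}$ and $M=I_d-\theta\theta'$. Integrals over hyperplanes are with respect to surface measure. For every type and every nonnegative or integrable $h$,

$$\int_{\mathbb R^d}h(s)\,ds=\frac1{\|\pi\|}\int_{\mathbb R}\Big(\int_{H(x)}h\Big)dx.\tag{A.1}$$

### A.1 Proofs for Section 2

*Proof of Theorem 2.1.* Let $G\sim N(0,I_d)$ be independent of $U$, let $\phi$ be the standard normal density, and let $L\ge1$. Given $U$, the variable $X(LG)$ has density $\phi(t/L)/(L\|\pi\|)$ and is independent of $MG$. Setting $s_L\equiv t\theta+LMG$, we obtain for nonnegative or integrable $h$ that

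$$\begin{aligned}&\frac L{\phi(0)}E\big[k(X(LG))\,h(Y(LG),X(LG),LG)\big]\\&\qquad=E\left[\frac1{\|\pi\|}\int k(x)\,e^{-t^2/2L^2}\,h\big(g(x)+v(s_L),x,s_L\big)\,dx\right].\end{aligned}\tag{A.2}$$

By Lemma A.1 below, the left side is identified for every $L$. Taking $h=1$ and $L\to\infty$ identifies $E[\|\pi\|^{-1}]$.

Next let $h$ be a continuous, compactly supported function of $(y,x)$. On $\mathcal V$ we have $g(x)+v(s_L)=y(x)$ for all $L$.

Off $\mathcal V$, expand $v(t\theta+e)$ as a polynomial in $e\in\theta^\perp$ whose coefficients are polynomials in $t$. The coefficient of some nonconstant monomial is not identically zero. Hence, for all but finitely many $x$, the map $e\mapsto v(t\theta+e)$ is nonconstant. Its leading homogeneous part is almost surely nonzero at $MG$, and so $|v(s_L)|\to\infty$.

By dominated convergence, (A.2) therefore tends to

$$E\left[\frac{1_{\mathcal V}}{\|\pi\|}\int k(x)h(y(x),x)\,dx\right].$$

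This identifies the measure $Q(\mathcal V\cap\{y(x)\in dy\})\,k(x)\,dx$, whose total mass is $Q(\mathcal V)$. The last claim follows because $P$ and $Q$ have the same null sets. ∎

*Proof of Proposition 2.1.* (i) Take a first stage that satisfies overlap, with $\pi$ not proportional to the first coordinate vector. Let $\omega$ be uniform over a period of the cosine and independent of $(\eta,\pi)$. Set $g\equiv\cos\omega$ and $v(s)=\cos(s_1+\omega)-\cos\omega$. Then $P(\mathcal V)=0$. However, $Y$ is independent of $(X,S)$ and distributed as $\cos\omega$, exactly as when $v=0$.

(ii) Let $\|S\|\le\rho$, and let $\zeta$ be a smooth compactly supported density on $\mathbb R$. Let $g\equiv\varepsilon$, and let $\pi$ be uniform on the unit sphere and independent of everything else. Form two groups:

- With probability $1-\tau$, the variables $\eta,\varepsilon$ are independent standard normal and $v=0$.
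- With probability $\tau$, they are independent with density $\zeta$ and $v(s)=s_1$.

This structure has $P(\mathcal V)=1-\tau$. Setting $v=0$ in the second group would subtract $\tau\Delta$ from the density of $(Y,X)$ given $S=s$, where

$$\Delta(y,x,s)\equiv\{\zeta(y-s_1)-\zeta(y)\}\,E[\zeta(x-\pi's)].$$

We restore this term by changing the responses of the first group. Multiply $\Delta$ by a smooth cutoff in $s$ that equals one for $\|s\|\le\rho$. The result is smooth, has compact support, and integrates to zero in $y$. Fourier inversion in $s$, in polar coordinates, gives $\Delta(y,x,s)=E[\tilde\Delta(y,x,\pi,\pi's)]$ with

$$\tilde\Delta(y,x,\theta,t)\equiv c_d\,\mathrm{Re}\int_0^\infty e^{irt}\hat\Delta(y,x,r\theta)\,r^{d-1}dr$$

for a constant $c_d$. The function $\tilde\Delta$ is bounded, integrates to zero in $y$, and vanishes for $(y,x)$ outside a compact set. Hence, for small $\tau$,

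$$\phi(y)+\frac\tau{1-\tau}\,\frac{\tilde\Delta(y,x,\pi,x-\eta)\,1\{|x-\eta|\le\rho\}}{\phi(\eta)}$$

is a probability density in $y$ for all $(x,\eta,\pi)$, and it equals $\phi$ outside a fixed compact set.

In the first group, let $g(x)$ be the quantile of this density at an independent uniform variable. This adds exactly $\tau\Delta$ to the density of $(Y,X)$ given $S=s$. Setting $v=0$ for all units now yields an observationally equivalent structure with $P(\mathcal V)=1$. ∎

*Proof of Theorem 2.2.* Apply (A.2) with $h=(y-c's)^2/L^2$. After integrating out $G$, the integrand is $k(x)/\|\pi\|$ times

$$e^{-t^2/2L^2}\Big\{L^{-2}\big(g(x)+t\,\theta'(\gamma-c)\big)^2+\|M(\gamma-c)\|^2\Big\}.$$

Since $u^2e^{-u^2/2}\le1$, this is at most $2g(x)^2+3\|\gamma-c\|^2$. Letting $L\to\infty$ therefore identifies, for every $c$,

$$E\left[\frac{\|M(\gamma-c)\|^2}{\|\pi\|}\right]=E\left[\frac{\|M(\gamma-\bar\gamma)\|^2}{\|\pi\|}\right]+(c-\bar\gamma)'E\left[\frac M{\|\pi\|}\right](c-\bar\gamma),\tag{A.3}$$

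where the equality uses $E[\gamma\mid\eta,\pi]=\bar\gamma$. For $e\neq0$, we have $Me=0$ if and only if $\pi$ lies on the line through $e$. Thus $E[M/\|\pi\|]$ is positive definite, and $\bar\gamma$ is the unique minimizer of (A.3).

Next apply (A.2) with $h=(y-\bar\gamma's)1\{x\in I'\}$ for a Borel set $I'\subseteq I$. The term $(\gamma-\bar\gamma)'s_L$ has mean zero given $(\eta,\pi,G)$. Letting $L\to\infty$ identifies $\int_{I'}E_Q[g(x)]dx$, which completes part (i).

For part (ii), Lemma A.1 identifies the law of $(Y(Ls),X(Ls))/L$ for all $L$ and $s$. Letting $L\to\infty$ identifies the law of $((\beta\pi+\gamma-\bar\gamma)'s,\ \pi's)$. By Fubini's theorem, we can choose $s$ with $P(\pi's=0)=0$. For $\epsilon>0$, mean independence gives

$$E\left[\frac{(\beta\pi+\gamma-\bar\gamma)'s}{\pi's}\,1\{|\pi's|>\epsilon\}\right]=E[\beta\,1\{|\pi's|>\epsilon\}].$$

By Assumptions 2.1(iii) and 2.3(ii), $E[|\beta|]^2\le E[\beta^2/\|\pi\|]\,E[\|\pi\|]<\infty$. The right side therefore tends to $E[\beta]$ as $\epsilon\downarrow0$.

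Finally, suppose that Assumption 2.2 holds and $\pi=\lambda\theta_0$ for a fixed unit vector $\theta_0$ and a random scalar $\lambda$. Replace $\gamma$ by $\gamma+\theta_0$, and $g(x)$ by $g(x)-(x-\eta)/\lambda$. This changes $\bar\gamma$ but leaves $Y(s)$ unchanged. All assumptions continue to hold, because overlap makes $(x-\eta)/\lambda$ uniformly bounded on $I$. ∎

**Lemma A.1.** *Under the assumptions of Theorem 2.1, the measure $P(Y(s)\in dy,X(s)\in dx)\,ds$ on $\mathbb R\times I\times\mathbb R^d$ is identified. Under Assumption 2.3, the law of $(Y(s),X(s))$ is identified for every $s\in\mathbb R^d$.*

*Proof.* Take two observationally equivalent structures. By Assumption 2.1(i)(ii), they give the same law to $(Y(s),X(s))$ for almost every $s\in\mathcal S$.

Under Assumption 2.3 we use the moment argument familiar from Masten (2018). Each moment $E[X(s)^jY(s)^m]$ is a polynomial in $s$, so the two structures agree on it for all $s$. These moments determine the law by Assumption 2.3(ii).

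Under Assumption 2.2, we may take the same $\mathcal S_0$ for both structures by forming a union. Overlap implies $\|\pi\|\ge|I|/\mathrm{diam}(\mathcal S_0)$. Fix a Borel set $I'\subseteq I$ and an integer $j\ge0$, and let

$$u_j(s)\equiv E[1\{X(s)\in I'\}Y(s)^j].$$

Write $\delta(\xi_0+\xi_1's)$ for $\|\xi_1\|^{-1}$ times surface measure on $\{s:\xi_0+\xi_1's=0\}$. By (A.1), as a distribution in $s$,

$$u_j(s)=E\left[\int_{I'}(g(x)+v(s))^j\,\delta(\eta-x+\pi's)\,dx\right].$$

Expand the power into monomials $s^\alpha$ and normalize $(\eta-x,\pi)$ to unit length. This puts $u_j$ in the form (A.4) below. The measures $\nu_\alpha$ are finite by Assumption 2.2(ii) and the lower bound on $\|\pi\|$. The difference between the two versions of $u_j$ vanishes on $\mathcal S$, and by Lemma A.2 it vanishes on $\mathbb R^d$.

Hence, for each nonnegative test function $\zeta$, the finite measure

$$\int\zeta(s)\,P(Y(s)\in\cdot\,,\ X(s)\in I')\,ds$$

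has the same moments in both structures. It has an exponential moment by (A.1) and Assumption 2.2(ii), so it is the same measure in both. Since $\zeta$ and $I'$ are arbitrary, the lemma follows. ∎

**Lemma A.2.** *Let $\mathcal S\subset\mathbb R^d$ be open and convex, and let $\mathcal S_0\subset\mathcal S$ be compact. Let $\Xi$ be the set of unit vectors $\xi=(\xi_0,\xi_1)\in\mathbb R\times\mathbb R^d$ such that $\xi_0+\xi_1's=0$ for some $s\in\mathcal S_0$. For finite signed measures $\nu_\alpha$ on $\Xi$, define*

$$u(s)\equiv\sum_{|\alpha|\le m}s^\alpha\int\delta(\xi_0+\xi_1's)\,d\nu_\alpha(\xi).\tag{A.4}$$

*If $u$ vanishes on $\mathcal S$, then it vanishes on $\mathbb R^d$.*

*Proof.* We use two facts about the analytic wave front set $WF_A$ from Hörmander (1990, Theorems 8.4.18 and 8.5.6).

- **(F1)** If $F$ is a homogeneous distribution with Fourier transform $\hat F$, and $z,\xi\ne0$, then $(z,\xi)\in WF_A(F)$ if and only if $(\xi,-z)\in WF_A(\hat F)$.
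- **(F2)** Let $T$ be a distribution on an open set and let $\xi^*\in\operatorname{supp}T$. If $\ell$ is real valued and analytic, $\nabla\ell(\xi^*)\ne0$, and $\ell\le\ell(\xi^*)$ on $\operatorname{supp}T$, then $(\xi^*,\pm\nabla\ell(\xi^*))\in WF_A(T)$.

Fact (F2) also holds if $\ell$ is only twice continuously differentiable near $\xi^*$. To see this, restrict $T$ to a small ball and replace $\ell$ by its linearization minus a large multiple of $\|\xi-\xi^*\|^2$. Recall also that $(z,\xi)\in WF_A(F)$ implies $z\in\operatorname{supp}F$.

*Step 1: Homogenization.* The set $\Xi$ is compact and symmetric, and $\xi_1\ne0$ on it. For $z=(z_0,z_1)\in\mathbb R\times\mathbb R^d$, define the tempered distribution

$$F(z)\equiv\sum_{|\alpha|\le m}z_0^{m-|\alpha|}z_1^\alpha\int\delta(\xi'z)\,d\nu_\alpha(\xi).$$

It satisfies $F(cz)=c^m|c|^{-1}F(z)$ for scalars $c\ne0$. For test functions $\zeta$ supported in $\{z_0\ne0\}$, the substitution $z_1=z_0s$ gives

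$$\langle F,\zeta\rangle=\int z_0^m|z_0|^{d-1}\,\langle u,\zeta(z_0,z_0\,\cdot)\rangle\,dz_0.$$

Thus $F$ vanishes on the open symmetric cone $\Gamma\equiv\{z:z_0\ne0,\ z_1/z_0\in\mathcal S\}$, and it suffices to show that $F=0$.

The Fourier transform of $\delta(\xi'z)$ is supported on the line through $\xi$. Multiplication by a polynomial does not enlarge the support of a Fourier transform. Hence $\operatorname{supp}\hat F$ is a symmetric cone contained in $\{c\xi:c\in\mathbb R,\ \xi\in\Xi\}$.

If $\operatorname{supp}\hat F\subseteq\{0\}$, then $F$ is a polynomial that vanishes on $\Gamma$, and we are done. Suppose instead that the support contains some $\xi^\circ\ne0$.

*Step 2: A smooth support function.* Cover $\mathcal S_0$ by finitely many closed cubes in $\mathcal S$. Let $s^1,\dots,s^N$ be their vertices and let $\Pi$ be their convex hull, so that $\mathcal S_0\subseteq\Pi\subset\mathcal S$. Choose $s^*$ in the interior of $\Pi$ with $\xi_0^\circ+(\xi_1^\circ)'s^*\ne0$. Then choose $r\ge3$ so large that $s^*+N^{1/r}(\Pi-s^*)\subset\mathcal S$, and define

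$$h(\xi_1)\equiv\Big(\sum_{j=1}^Na_j^r\Big)^{1/r},\qquad a_j\equiv\big(\xi_1'(s^j-s^*)\big)_+.$$

Away from zero, $h$ is positive, twice continuously differentiable, and positively homogeneous of degree one. It satisfies $h(\xi_1)\ge\xi_1'(s-s^*)$ for all $s\in\Pi$. Moreover,

$$\nabla h=\sum_j(a_j/h)^{r-1}(s^j-s^*),$$

and the coefficients sum to at most $N^{1/r}$ by Hölder's inequality. Therefore

$$s^*+\tau\nabla h(\xi_1)\in\mathcal S\quad\text{for all }\tau\in[0,1]\text{ and }\xi_1\ne0.\tag{A.5}$$

*Step 3: An outermost hyperplane.* Define $\ell(\xi)\equiv-(\xi_0+\xi_1's^*)/h(\xi_1)$. This function is continuous and positively homogeneous of degree zero on $\operatorname{supp}\hat F\setminus\{0\}$. It therefore attains a maximum $\tau$ on that set, at some $\xi^*$.

We have $\tau>0$ because one of $\ell(\xi^\circ)$ and $\ell(-\xi^\circ)$ is positive. We have $\tau\le1$ because, on the support, $-(\xi_0+\xi_1's^*)=\xi_1'(s-s^*)$ for some $s\in\mathcal S_0$. Direct calculation gives

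$$z^*\equiv-\nabla\ell(\xi^*)=\frac1{h(\xi_1^*)}\big(1,\ s^*+\tau\nabla h(\xi_1^*)\big),$$

which lies in $\Gamma$ by (A.5). By (F2), $(\xi^*,-z^*)\in WF_A(\hat F)$. By (F1), $(z^*,\xi^*)\in WF_A(F)$. This contradicts the fact that $F$ vanishes on $\Gamma$. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* Since $U$ is independent of $S$ and $f>0$ on the unit ball, (A.1) gives

$$E[B\,h(Y,X,S)]=E\left[\frac1{\|\pi\|}\int k(x)\Big(\int_{H(x)}q(s)\,h(Y(s),x,s)\Big)dx\right].\tag{A.6}$$

The same holds with $(A,w)$ in place of $(B,q)$. Assumption 2.1(iii) ensures integrability when $|h|$ is bounded by a multiple of $1+y^2$ on the unit ball. Assumption 3.1 states that $t^2\le1-db$ for all $x\in I$.

On $\mathcal V$, the function $h(Y(s),x)$ equals $h(y(x),x)$ throughout $H(x)$. Parts (i) and (ii) therefore follow from Lemma A.3(a)(b) below.

For part (iii), note that on $H(x)$,

$$Y(s)-c's=\{g(x)+t\,\theta'(\gamma-c)\}+e's,\qquad e\equiv M(\gamma-c).$$

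Square this expression and integrate against $q$. The constant term vanishes by Lemma A.3(b), the cross term vanishes by symmetry, and the last term equals $\|e\|^2$. This proves (5). The equivalence follows because $\mathcal V=\{M\gamma=0\}$.

For part (iv), necessity follows from part (ii). Conversely, suppose $P(\mathcal V)<1$. Let $D^*$ be the essential supremum, over types and $x\in I$, of the degree of $e\mapsto Y(t\theta+e)$ on $\theta^\perp$. As in the proof of Theorem 2.1, $1\le D^*\le D$.

The average of $Y(t\theta+e)^2$ over $\{e\in\theta^\perp:\|e\|=r\}$ has the form $\sum_{j=0}^{D^*}P_jr^{2j}$. The coefficient $P_{D^*}$ is the mean square, over the unit sphere, of the homogeneous part of degree $D^*$. It is therefore nonnegative, and positive on a set of $(U,x)$ of positive measure.

Since $q$ is radial, (A.6) and Lemma A.3(b)(c) show that $E[BY^2]$ is a polynomial in $b$ on the range where Assumption 3.1 holds. Its degree is at most $D^*-1$, and its coefficient on $b^{D^*-1}$ is

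$$(-1)^{D^*-1}\,C_{D^*}\,E[\Omega^{D^*-1}]\;E\left[\frac1{\|\pi\|}\int k(x)P_{D^*}\,dx\right]\ne0.$$

Hence it cannot have $D$ distinct roots. ∎

*Proof of Corollary 3.1.* If $v=0$, Theorem 3.1(ii) gives $E[\tilde ZY]=E[A]E_Q[\beta]|I|^2/12$ and $E[\tilde ZX]=E[A]|I|^2/12$, where $E[A]=E[\|\pi\|^{-1}]>0$.

In the second case, (5) and (A.3) show that $E[B(Y-c'S)^2]$ is a strictly convex quadratic minimized at $\bar\gamma$. This gives the formula for $\bar\gamma$. Moreover, $\int_{H(x)}w(s)(\gamma-\bar\gamma)'s=t\,\theta'(\gamma-\bar\gamma)$, which has mean zero given $(\eta,\pi)$. The remaining direct effects therefore contribute nothing to $E[\tilde Z(Y-\bar\gamma'S)]$. ∎

**Lemma A.3.** *Let $H=\{s:\theta's=t\}$ for a unit vector $\theta$, and let $\Omega$ be a sum of $d$ independent uniform variables on $[0,1]$.*

*(a) $\int_Hq\ge0$.*

*(b) If $t^2\le1-db$, then $\int_Hq=0$, $\int_Hw=1$, and $\int_H(e's)^2q(s)=\|e\|^2$ for all $e\perp\theta$.*

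*(c) If $t^2\le1-db$ and $j\ge1$, then $\int_H\|Ms\|^{2j}q(s)=C_jE[(1-t^2-b\Omega)^{j-1}]$, where $C_j>0$ depends only on $j$ and $d$.*

*Proof.* By scaling, for $j\ge0$,

$$\int_H\|Ms\|^{2j}(u-\|s\|^2)_+^{(d-1)/2}=(u-t^2)_+^{d-1+j}\int_{\mathbb R^{d-1}}\|e\|^{2j}(1-\|e\|^2)_+^{(d-1)/2}de.\tag{A.7}$$

The density of $\Omega$ is $f_\Omega(u)=\sum_{l=0}^d(-1)^l\binom dl(u-l)_+^{d-1}/(d-1)!$. Taking $j=0$ in (A.7) therefore gives

$$\kappa(t)\equiv\int_Hq=\frac2b\,f_\Omega\Big(\frac{1-t^2}b\Big).$$

This is nonnegative, and it vanishes when $t^2\le1-db$.

Next, (3) implies $\nabla w(s)=-s\,q(s)$. The derivative of $\int_Hw$ in $t$ is thus $-t\kappa(t)$. Since $\int_Hw=0$ for $|t|\ge1$, we obtain $\int_Hw=P(b\Omega\le1-t^2)$, which equals one when $t^2\le1-db$. For $e\perp\theta$, integration by parts within $H$ gives

$$\int_H(e's)^2q(s)=-\int_H(e's)\,e'\nabla w(s)=\|e\|^2\int_Hw.$$

For part (c), the positive parts in (A.7) are inactive at $u=1-lb$ when $t^2\le1-db$. Every polynomial $P$ satisfies

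$$\sum_{l=0}^d(-1)^l\binom dlP(u-lb)=b^dE[P^{(d)}(u-b\Omega)].$$

Apply this with $P(u)=u^{d-1+j}$ at $u=1-t^2$. The factor $b^d$ cancels against $N_b$. ∎

### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* Conditionally on $C$, the coefficients in (6) are independent of $V$. On $\mathcal V$, both $X$ and $Y$ depend on $V$ only through one linear index, determined by $(U,C)$. Integrating $q$ first along the level lines of this index, and applying Lemma A.3(a), proves part (i).

Under Assumption 4.2 we have $\|\pi^C\|\ge|I|/2$, so Assumption 4.1(iii) ensures integrability. The proof of Theorem 3.1 then applies conditionally on $C$. It yields $E[B]=0$ and (7), because $\|M\gamma\|=|\det(\pi,\gamma)|/\|\pi\|$ in two dimensions.

Let $\bar\pi_l$ and $\bar\gamma_l$ be the $C_l$-weighted averages of $\pi$ and $\gamma$ in group $l$. Let $\Delta(C)$ be the determinant of the matrix with rows $(1,\bar\pi_l,\bar\gamma_l)$, $l=1,2,3$. Then $\det(\pi^C,\gamma^C)$ is a nonzero constant times $\Delta(C)$. On $\mathcal V$ this determinant vanishes, so $P(\mathcal V)=1$ implies $J=0$.

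Conversely, let $J=0$. The composition $C$ is independent of $U$ and has a density on a product of three simplices. Hence, for almost every type, the polynomial $\Delta$ vanishes on that entire product. Fix such a type.

By Assumption 4.1(iv), none of the three differences $\bar\pi_l-\bar\pi_{l'}$ is identically zero in $C$. We can therefore choose $C$ at which $\bar\pi_1,\bar\pi_2,\bar\pi_3$ are distinct. The three points $(\bar\pi_l,\bar\gamma_l)$ then lie on a line that is not vertical.

Now move $C_l$ to the vertex that puts all weight on a sector $j$ of group $l$. The other two points do not move and $\Delta$ remains zero, so $(\pi_j,\gamma_j)$ lies on the same line. This holds for every sector, so $\gamma$ is a linear combination of $\pi$ and the vector of ones. ∎

*Proof of Theorem 4.1.* We have $E[\psi_i]=\mu$. Assumption 4.3(i)(ii) bounds $E[|\psi_i|^3]$ uniformly in $n$, since $\int_{\mathbb D}|m|\,dz\le E[|R|\mid\tilde C]/c_1$. Moreover,

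$$\hat\psi_i-\psi_i=\int_{\mathbb D}(\hat m-m)\,dz+1\{V_i\in\mathbb D\}\left\{(R_i-m)\Big(\frac1{\hat f}-\frac1f\Big)-\frac{\hat m-m}{\hat f}\right\}.$$

Condition on the half of the sample used for $(\hat m,\hat f)$. The mean of this difference is $E[\int_{\mathbb D}(\hat m-m)(1-f/\hat f)\,dz]$, which is $o_P(n^{-1/2})$ by the Cauchy-Schwarz inequality. By Hölder's inequality and the bounds on $f$ and $\hat f$, its second moment is at most a constant times

$$\|\hat m-m\|_2^2+\|\hat f-f\|_2^{2/3}=o_P(1).$$

Chebyshev's and Markov's inequalities, applied to each half, therefore give

$$\frac1{\sqrt n}\sum_{i=1}^n(\hat\psi_i-\psi_i)=o_P(1),\qquad\frac1n\sum_{i=1}^n(\hat\psi_i-\psi_i)^2=o_P(1).$$

The third moment bound now implies $\hat\sigma/\sigma\to1$ in probability. Lyapunov's theorem implies $\sqrt n(\hat\mu-\mu)/\sigma\to N(0,1)$ in distribution. This proves (9).

If $P(\mathcal V)=1$ and $Y^2\le K$, then $\mu\le0$ by Proposition 4.1(i) with $h=(K-y^2)_+$. Under Assumption 4.2, $\mu=J$ by Proposition 4.1(ii). Since $\sigma$ is bounded, parts (i) and (ii) follow.

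For part (iii), let $Y=\varepsilon+\Gamma'V$, where $\varepsilon\sim N(0,1)$ and $\Gamma\sim N(0,\tau I_2)$ are independent of each other and of $(S,\eta,\pi)$. Because the shares sum to one, $\Gamma'V$ is linear in $S$. This structure is valid if $\tau=0$, and in general (7) gives $J=\tau E[\|\pi^C\|^{-1}]$. We thus obtain $J=J_n$ with some $\tau=o(n^{-1/2})$.

Given $(X,S)$, the outcome is $N(0,1+\tau\|V\|^2)$. The Kullback-Leibler divergence of the sample from its distribution at $\tau=0$ is therefore at most $n\tau^2E[\|V\|^4]/4=o(1)$. Pinsker's inequality completes the proof. ∎
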